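# THE CONVEX HULL OF THE FACE VECTORS OF POLYTOPE PAIRS

Claude

*Autonomous unpublished manuscript*

## Introduction

For a convex polytope $P$, let $f_i(P)$ be the number of $i$-faces and let $v(P)=f_0(P)$. A $d$-polytope is *simple* if every vertex lies on exactly $d$ facets. Let $3\le d\le u<n$. Following Klee [11], we call $(P,F)$ a *polytope pair of class* $(d,n,u)$ when $P$ is a simple $d$-polytope with $n$ facets and $F$ is a facet meeting exactly $u$ of the others. It is a *Kirkman pair* when $u=n-1$. Sending $F$ to infinity turns $P\sim F$ into a simple polyhedron with $n-1$ facets, $u$ of them unbounded. The *face vector* of the pair lists all the numbers $f_i(P)$ and $f_i(F)$.

Starting from the theorems of Barnette [2] and McMullen [15], Klee [11, Theorem 1] sought the minima and maxima of $v(F)$, $v(P)$, $v(P\sim F)$ and $v(P\sim F)/v(F)$ over each class. He found six of the eight values and estimated the other two. Billera and Lee [4] obtained sharp bounds for the individual face numbers. That settled the maximum of $v(P)$, leaving the minimum of the ratio.

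Billera and Lee also conjectured a description of all the possible face vectors, which Kolins [12] disproved for $d\ge6$. The complex dual to $P\sim F$ is a simplicial $(d-1)$-ball. The $f$-vectors of such balls have been characterized for $d\le5$ by Lee and Schmidt [14] and Kolins [12]. Grisales Gómez, Murai and Novik [8] recently did so for $d=6,7$, and in all dimensions when the boundary is neighborly.

Here we determine the convex hull of the face vectors of every class, in every dimension. This solves the extremal problem for all linear functions of the face numbers, with coefficients of either sign, and for ratios of such functions with positive denominator. We do not determine which integer points of the hull occur. Section 1 constructs pairs that span the hull, section 2 supplies the algebra, and section 3 shows that every pair lies in their convex hull. The consequences are derived in section 4.

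Put
$$k=\lfloor d/2\rfloor,\qquad k'=\lfloor (d-1)/2\rfloor,\qquad b=u-d,\qquad c=n-u-1 .$$
Let $N(p,j)$ be the coefficient of $\tau^j$ in $(1-\tau)^{-p}$. For $p\ge0$ it counts the monomials of degree $j$ in $p$ variables. Write
$$N_j=N(b,j),\quad N'_j=N(b-1,j)=N_j-N_{j-1},\quad T_j=N(b+c-1,j),\quad w_j=T_j-N'_j .$$
The $h$-vector of a $(d-1)$-complex is defined by $\sum h_j\tau^j=\sum f_{j-1}\tau^j(1-\tau)^{d-j}$, and $g_j=h_j-h_{j-1}$. For a simple polytope these symbols refer to the boundary complex of its dual. For a pair $(P,F)$ set
$$\beta_j=g_j(F),\qquad m_j=g_j(P)-g_j(F)\qquad(0\le j\le k).$$
Thus $\beta_0=1$, $m_0=0$, $\beta_1=b$, $m_1=c$, and $\beta_k=0$ when $d$ is even. By the Dehn–Sommerville equations, $(\beta,m)$ and the face vector are affine functions of each other. Below, a statement in square brackets has the value 1 if true and 0 if false.

**THEOREM 1.** *Let $3\le d\le u<n$. For all integers $r,s,t$ with $1\le r\le k'$, $s\ge1$ and $\max(r,s)\le t\le k$, there is a polytope pair of class $(d,n,u)$ such that*
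$$\beta_j=[j\le r]\,N_j,\qquad m_j=[j\le s]\,w_j+[r<j\le t]\,N'_j+[j=r+1\le t]\,N_{j-1}\tag{1}$$
*for $1\le j\le k$. The face vector of every pair of class $(d,n,u)$ is a convex combination of the face vectors of these pairs.*

So a list of at most $k^3$ pairs, however large $n$ and $u$ may be, contains an optimum for each of the extremal problems just mentioned. In particular we obtain the last entry of Klee's table.

**THEOREM 2.** *Let $3\le d\le u<n$. Over the polytope pairs of class $(d,n,u)$,*
$$\min\frac{v(P\sim F)}{v(F)}=\min_{1\le r\le k'}\ \frac{\binom{u-d+r}{r}+(n-u-1)(d-1)}{d\binom{u-d+r}{r}-2(u-d)\binom{u-d+r}{r-1}} .$$

**COROLLARY 1.** *Let $3\le d\le u<n$. The $f$-vectors of all simplicial $(d-1)$-balls with $n-1$ vertices, $u$ of them on the boundary, have the same convex hull as those of the balls dual to $P\sim F$ for the pairs* (1).

**COROLLARY 2.** *For Kirkman pairs with $d\ge3$ and $b=n-d-1\ge2$, the convex hull of the vectors $(\beta,m)$ is defined by the fixed coordinates listed above and the inequalities*
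$$m_j\ge0,\qquad 0\le j\beta_j\le(b+j-1)\beta_{j-1}\qquad(2\le j\le k),$$
$$j(\beta_j+m_j)\le(b+j-1)\beta_{j-1}+i\,m_i+(b-1)(m_i+\dots+m_{j-1})\qquad(1\le i<j\le k).$$

## 1. Constructions

We construct the simplicial duals of the pairs (1). The balls used are those of Billera and Lee [3], [4], which also underlie the construction in [12]. Vertices are added in the manner of sewing [17], [13].

Represent a simplicial $d$-polytope by a pointed cone in $\mathbb R^{d+1}$. Each facet $E$ has a linear functional $\phi_E$ that is zero on $E$ and positive on the other vertices. A vector is *beneath* $E$ if $\phi_E$ is positive on it and *beyond* $E$ if $\phi_E$ is negative on it. Suppose $x$ is beyond the facets of a ball $K$ in the boundary and beneath all other facets. Then adjoining $x$ gives a simplicial polytope in which $K$ is replaced by the cone $x*\partial K$ [9, §5.2].

For $0\le q\le k'$ and $p>d$, let $K(q,p)$ be the complex whose facets consist of $1,\dots,d-2q-1$, of $q$ disjoint pairs $\{i,i+1\}$ from $\{d-2q,\dots,p-1\}$, and of $p$. The *final block* of a subset of $\{1,\dots,p\}$ is its maximal run of consecutive integers ending at $p$, possibly empty. By Gale's evenness condition, the facets of $K(q,p)$ are those facets of the cyclic polytope $C(d,p)$ that contain $1,\dots,d-2q-1$ and have a final block of odd length.

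The complex $K=K(q,p)$ is a shellable ball with $h_j(K)=[j\le q]N(p-d,j)$; see [3], [10]. Since $g_j(\partial K)=h_j(K)-h_{d-j}(K)$, for $j\le k$ we have
$$g_j(\partial K)=h_j(K),\quad\text{and replacing $K$ by $x*\partial K$ adds $h_{j-1}(K)$ to $g_j$.}\tag{2}$$

Call a simplicial $d$-polytope with vertices $x_1,\dots,x_p$ *$q$-cyclic* if its facets containing $x_1,\dots,x_{d-2q-1}$ have the same index sets as those of $C(d,p)$. It is then $q'$-cyclic for $0\le q'\le q$. Put
$$y=\sum_{i=1}^p(-\eta)^{p-i}x_i,\qquad y_q=x_1+\dots+x_{d-2q-1}.$$
For small $\eta>0$, the number $\phi_E(y)$ is negative if the final block of $E$ is odd and positive otherwise. Hence, for large $\Lambda$, the vector $y+\Lambda y_q$ is beyond the facets of $K(q,p)$ and beneath the rest. Adding a small positive multiple of it to $x_p$ gives a vector with the same property that is as close to $x_p$ as we wish.

Adjoin any vector with this property. By (2) with $j=1$, no vertex is lost. The new polytope is again $q$-cyclic, because the next point on the moment curve is beyond exactly those facets of $C(d,p)$ whose final block is odd. Starting from a simplex, we thus obtain for every $p>d$ a $q$-cyclic polytope $Q(q,p)$ with $p$ vertices and
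$$g_j=[j\le q+1]\sum_{i=1}^{p-d-1}N(i,j-1)=[j\le q+1]\,N(p-d-1,j)\qquad(1\le j\le k).$$

If $b=c=0$, a simplex realizes (1). If $b=0<c$, stack a vertex on a facet of $Q(s-1,d+c)$, and let $F$ be dual to that vertex.

Now let $b\ge1$, $p=d+b$ and $Q=Q(\max(r,t-1),p)$. With $y$ and $y_q$ formed in $Q$ and with $\Lambda$ large, put
$$x_0=-y+\Lambda y_r\ \text{ if } t>r,\qquad x_0=-y-\Lambda y_r\ \text{ if } t=r .$$
If $t>r$, then $x_0$ is beyond exactly the facets consisting of $1,\dots,d-2r$ and $r$ disjoint consecutive pairs. They form a copy of $K(r,p)$. If $t=r$, then $x_0$ is beneath exactly the facets of $K=K(r,p)$, and the new boundary is $K\cup(x_0*\partial K)$. In both cases (2) shows that the link of $x_0$ has $g_j=[j\le r]N_j$, and that the polytope generated by $Q$ and $x_0$ has
$$g_j=[j\le r]N_j+[r<j\le t]N'_j+[j=r+1\le t]N_{j-1}.\tag{3}$$

We need $c$ further vertices not adjacent to $x_0$, and we insert them before $x_0$. Let $z_1=y+\Lambda y_{s-1}+o$, where $o$ is a short vector interior to $Q$. The vector $x_0+z_1=\Lambda(y_{s-1}\pm y_r)+o$ is interior to $Q$, since the minus sign occurs only when $s\le r$. Continue the process above with $q=s-1$, choosing $z_2,\dots,z_c$ so close to $z_1$ that every $x_0+z_i$ is interior to $Q$. Call the resulting polytope $Q^+$, with $Q^+=Q$ if $c=0$. By (2),
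$$g_j(Q^+)-g_j(Q)=[j\le s]\sum_{i=b}^{b+c-1}N(i,j-1)=[j\le s]\,w_j.\tag{4}$$

If a facet $E$ of $Q^+$ contains $z_i$, then $\phi_E(x_0)=\phi_E(x_0+z_i)>0$. If $x_0$ is beyond a facet of $Q$, then all the $z_i$ are beneath it, so it remains a facet of $Q^+$. Thus $x_0$ is beyond the same facets in $Q^+$ as in $Q$. Adjoining it to $Q^+$ gives it the same link as before, and the $g$-vector of the polytope is the sum of (3) and (4). The dual pair satisfies (1), and the case $j=1$ shows that its class is $(d,n,u)$.

## 2. Hilbert functions

All algebras are real, commutative, graded and generated in degree one, and all ideals are homogeneous. We write $|X|_j=\dim X_j$.

We use Stanley's Lefschetz theorem [18] in the following form. Let $\Gamma$ be the boundary of a simplicial $e$-polytope, $\mathbb R[\Gamma]$ its face ring, and $\Theta$ the ideal of $e$ generic linear forms. Then multiplication by a generic linear form on $\mathbb R[\Gamma]/\Theta$ is injective from degree $j-1$ to degree $j$ for $j\le\lceil e/2\rceil$. Our first lemma is a standard consequence; compare [8, Lemma 3.2].

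**LEMMA 1.** *For each polytope pair there are an algebra $C$, zero above degree $k$, and an ideal $M$ such that for $j\le k$*
$$|C/M|_j=\beta_j,\qquad |M|_j=m_0+\dots+m_j,$$
*and a generic linear form $\ell$ maps $M_{j-1}$ injectively into $M_j$. In particular $|M/\ell M|_j=m_j$.*

*Proof.* Let $\Gamma$ be the boundary of the dual of $P$, and let $x_0$ be the vertex dual to $F$. Let $\Sigma$ be its link and $\Delta$ the ball of faces not containing it. The surjections $\mathbb R[\Gamma]\to\mathbb R[x_0*\Sigma]$ and $\mathbb R[\Delta]\to\mathbb R[\Sigma]$ have the same kernel $\Omega$.

Let $\Theta$ be generated by $d$ generic linear forms. They form a regular sequence on $\mathbb R[x_0*\Sigma]$. So $\Omega/\Theta\Omega$ embeds in $\mathbb R[\Gamma]/\Theta$ and has Hilbert function $h_j(\Gamma)-h_j(\Sigma)$.

Let $C$ be $\mathbb R[\Delta]/\Theta$, truncated above degree $k$, and let $M$ be the image of $\Omega$. For $j\le k$ we have $|C|_j=h_j(\Delta)=h_j(\Gamma)-h_{j-1}(\Sigma)$, while $|C/M|_j=g_j(\Sigma)$ by the Lefschetz theorem for $\Sigma$. Comparing dimensions, $\Omega/\Theta\Omega\to M$ is bijective in these degrees. Now apply the Lefschetz theorem for $\Gamma$. ∎

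The next lemma contains the known linear forms of the theorems of Macaulay and Green [7]; see [5], [6]. We include a short proof.

**LEMMA 2.** *Let $R$ be a quotient of a polynomial ring $S$ in $p\ge1$ variables, let $\ell$ be a generic linear form, and let $j\ge1$. Then*
$$\frac{|R|_j}{N(p,j)}\le\frac{|\ell R|_j}{N(p,j-1)}\le\frac{|R|_{j-1}}{N(p,j-1)},\qquad |R/\ell R|_j\le\frac{N(p-1,j)}{N(p,j)}\,|R|_j .$$

*Proof.* For a subspace $V$ of $S_j$ put
$$\chi(V)=\dim(V\cap\ell S_{j-1})-\frac{N(p,j-1)}{N(p,j)}\dim V,$$
with $\ell$ generic for $V$. Then $\chi(V+V')+\chi(V\cap V')\ge\chi(V)+\chi(V')$, so there is a unique largest subspace maximizing $\chi$. It is invariant under $GL_p(\mathbb R)$, and hence is $0$ or $S_j$. Therefore $\chi\le0$. Taking $V$ to be the kernel of $S_j\to R_j$ gives the first inequality. The second is clear, and the third restates the first. ∎

**LEMMA 3.** *Let $S=\mathbb R[y_1,\dots,y_p,z_1,\dots,z_q]$ and $Z=(z_1,\dots,z_q)$.*

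(i) *Let $q\ge1$ and let $V$ be a graded quotient module of $Z$. Then $|V|_j/|Z|_j$ is nonincreasing for $j\ge1$. If $V^{(i)}$ is the image of $z_iS$ in $V$, then*
$$j|V|_j-(p+j-1)|V|_{j-1}\le\sum_{i=1}^q|V^{(i)}|_j .$$

(ii) *Let $p\ge1$, $q\ge0$, $j\ge2$, and let $D$ be a quotient ring of $S$. Then*
$$|D|_j+\frac{N(p,j-1)}{N(p,j)}\,|D/ZD|_j\ \ge\ \frac{|D|_{j+1}}{|S|_{j+1}}\,\bigl(|S|_j+N(p,j-1)\bigr).$$

*Proof.* Write $V=Z/I$ or $D=S/I$. Choose a term order in which, among monomials of equal degree, smaller $z$-degree means larger monomial. Call a monomial *standard* if it is outside the initial ideal of $I$. The standard monomials in $Z$ form a basis of $V$. Those of $z$-degree zero form a basis of $D/ZD$.

For the displayed inequality in (i), sum the exponents of all standard monomials of degree $j$ in $Z$. The result is $j|V|_j$. Write each positive exponent as $1$ plus the exponent that remains after dividing by that variable. The remaining exponents total at most $(j-1)|V|_{j-1}$. The 1's contribute at most $|V|_{j-1}$ for each $y_i$ and at most $|V^{(i)}|_j$ for each $z_i$.

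The other assertions follow from Lemma 2 when $p=0$ or $q=0$, so let $p,q\ge1$. There are $n_j(e)=N(p,j-e)N(q,e)$ monomials of degree $j$ and $z$-degree $e$. Let $\varphi_j(e)$ be the proportion of them that are standard. Lemma 2, applied in one set of variables with a monomial in the other set fixed, gives
$$\varphi_{j+1}(e)\le\varphi_j(e),\qquad\varphi_{j+1}(e+1)\le\varphi_j(e)\qquad(0\le e\le j).$$
Write $\preceq$ for stochastic order. If integer random variables satisfy $0\le X\le j$ and $X\preceq X'\preceq X+1$, coupling them by quantiles makes $X'\in\{X,X+1\}$. Hence
$$\mathbb E\,\varphi_{j+1}(X')\le\mathbb E\,\varphi_j(X).\tag{5}$$
Let $X_j$ have distribution proportional to $n_j$. The ratio $n_{j+1}(e)/n_j(e)=(p+j-e)/(j+1-e)$ is nondecreasing in $e$. The ratio $n_{j+1}(e+1)/n_j(e)=(q+e)/(e+1)$ is nonincreasing.

For (i), let $X$ and $X'$ be $X_j$ and $X_{j+1}$ conditioned to be positive. The two ratios give $X\preceq X'\preceq X_j+1\preceq X+1$, and (5) is the required monotonicity.

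For (ii), let $X'=X_{j+1}$ and let $X$ have weights $n_j(e)+[e=0]N(p,j-1)$. Then (5) is the desired inequality, and $X\preceq X_j\preceq X'$. It remains to show that $\Pr(X'\ge e+1)\le\Pr(X\ge e)$ for $e\ge1$. By the second ratio, it suffices to treat $e=1$.

Let $W=|S|_{j+1}-N(p,j+1)-qN(p,j)$, the number of monomials of degree $j+1$ and $z$-degree at least 2. We need
$$W\bigl(|S|_j+N(p,j-1)\bigr)\le|S|_{j+1}\bigl(|S|_j-N(p,j)\bigr).$$
Since $(|S|_{j+1}-W)|S|_j-|S|_{j+1}N(p,j)=qjN(p,j)|S|_j/(j+1)$, this is equivalent to
$$(j+1)W\le q(p+j-1)|S|_j .$$
For $p\ge2$ it holds because the second ratio gives $W\le\frac{q+1}2|S|_j$. For $p=1$ it reads
$$\bigl(2-(q-1)(j-1)\bigr)|S|_j\le(j+1)(q+1).$$
This is an equality for $q=1$, and it says $6\le9$ for $q=j=2$. In all other cases its left side is nonpositive. ∎

## 3. Convex combinations

Fix a pair, with $C$, $M$ and a generic $\ell$ as in Lemma 1. We seek a random triple $(r,s,t)$ for which the expectation of (1) is $(\beta,m)$.

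If $b=0$, then $m_j=|C/\ell C|_j$ and $w_j=T_j$ for $j\ge2$. These vanish if $c\le1$. If $c\ge2$, then $m_j/w_j$ is nonincreasing for $j\ge2$ and at most 1, by Lemma 2. Take $r=1$, $t=k$ and $\Pr(s\ge j)=m_j/w_j$.

From now on $b\ge1$. Put $\pi_j=\beta_j/N_j$. By Lemma 2, $1=\pi_1\ge\dots\ge\pi_k\ge0$. Given nonnegative reals $a=(a_2,\dots,a_k)$, define
$$\mu_1=0,\qquad\mu_j=\min\Bigl\{\frac{a_j}{N'_j},\ \frac{N_{j-1}\mu_{j-1}+a_j}{N_j}\Bigr\},\qquad\nu_j=\pi_j+\mu_j,\tag{6}$$
where the first term is omitted if $b=1$.

Call $j\ge2$ a *drop* if $\mu_j<\mu_{j-1}$, or equivalently if $a_j<N'_j\mu_{j-1}$. At a drop, $b\ge2$ and $\mu_j$ equals the first term in (6). At any other index it equals the second. Thus
$$a_j=N'_j\mu_j+N_{j-1}\rho_j,\qquad\text{where }\rho_j=\max(0,\mu_j-\mu_{j-1}).\tag{7}$$
Call $a$ *admissible* if $\nu_j\le\nu_{j-1}$ for $2\le j\le k$, and call $j$ *tight* if $\nu_j=\nu_{j-1}$. A drop is never tight. The inequality $\nu_j\le\nu_{j-1}$ is equivalent to
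$$a_j+\beta_j-\beta_{j-1}\le N'_j\,\nu_{j-1},\tag{8}$$
with equality exactly when $j$ is tight. Indeed, both inequalities are strict at a drop, and elsewhere the two sides of (8) differ by $N_j(\nu_{j-1}-\nu_j)$.

**LEMMA 4.** *Suppose that $\sigma_2\ge\dots\ge\sigma_k\ge0$, that the sequence $a_j=m_j-\sigma_jw_j$ is nonnegative and admissible, and that $\sigma_j\le\nu_j$ for all $j$. Then $(\beta,m)$ is a convex combination of the vectors* (1).

*Proof.* Form a Markov chain on three states whose distribution at time $j=1,\dots,k$ is $(\pi_j,\mu_j,1-\nu_j)$. At step $j$, mass $\rho_j$ moves from the first state to the second. Mass $\pi_{j-1}-\pi_j-\rho_j$, which is nonnegative by admissibility, moves from the first to the third. Mass $\max(0,\mu_{j-1}-\mu_j)$ moves from the second to the third.

Let $r$ be the last time spent in the first state, and $t$ the last time not spent in the third. Then $r\le t$. Also $r\le k'$, because $\pi_k=0$ for even $d$. We have
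$$\Pr(j\le r)=\pi_j,\qquad\Pr(r<j\le t)=\mu_j,\qquad\Pr(j=r+1\le t)=\rho_j .$$
Since $\sigma_j\le\nu_j=\Pr(t\ge j)$, there is a random $s$ with $1\le s\le t$ and $\Pr(s\ge j)=\sigma_j$. By (7), the expectation of (1) is $(\beta,m)$. ∎

The algebra provides a sequence $\sigma^*$ meeting all these hypotheses except possibly the last. Let $L$ be the ideal generated by $M_1$, and put
$$a^*_j=|M/(L+\ell M)|_j,\qquad l_j=|(L+\ell M)/\ell M|_j=m_j-a^*_j .$$
Let $\mu^*$ and $\nu^*$ be obtained from $a^*$ by (6).

**LEMMA 5.** *The sequence $a^*$ is admissible.*

*Proof.* The algebra $C/L$ is generated by $b$ linear forms. For any quotient $R$ of it, write $\bar R=R/\ell R$, with $\ell$ generic for $R$. Suppose first that $b\ge2$. We show by induction on $j$, for all $R$ at once, that
$$N_j|\bar R|_j/N'_j\le|R/MR|_j+N_j\mu^*_j.\tag{9}$$
For $j=1$ this follows from Lemma 2, since $|MR|_1=0$. If $j$ is a drop for $a^*$, it follows from
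$$|\bar R|_j\le a^*_j+|R/(MR+\ell R)|_j\le N'_j\mu^*_j+N'_j|R/MR|_j/N_j .$$

Otherwise let $R'=R/\operatorname{Ann}(\ell)$. Then $|R|_j=|R'|_{j-1}+|\bar R|_j$ and $|MR|_j\le|MR'|_{j-1}+a^*_j$. Therefore
$$|R/MR|_j+N_j\mu_j^*\ \ge\ |\bar R|_j+|R'/MR'|_{j-1}+N_{j-1}\mu^*_{j-1}.$$
For a generic pair $(\ell,\ell')$, multiplication by $\ell$ maps $R'/\ell'R'$ onto $\ell\cdot(R/\ell'R)$. Lemma 2 in $b-1$ variables gives $|R'/\ell'R'|_{j-1}/N'_{j-1}\ge|\bar R|_j/N'_j$. By the inductive hypothesis for $R'$, the right side of the last display is at least $(N'_j+N_{j-1})|\bar R|_j/N'_j$. This proves (9).

Now take $R=C/L$. Lemma 2 and (9) in degree $j-1$ give $|\bar R|_j\le N'_j\nu^*_{j-1}$. That also holds for $b=1$, when both sides vanish. Finally, $|\ell R|_j\le|\ell MR|_j+\beta_{j-1}$, so $a^*_j+\beta_j-\beta_{j-1}\le|\bar R|_j$. Hence (8) holds. ∎

If $c=0$, then $a^*=m$, and Lemma 4 with $\sigma=0$ completes the proof of Theorem 1. Assume henceforth that $c\ge1$, and define
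$$\sigma^*_j=\frac{l_j}{w_j},\qquad\theta_j=\frac{|C/\ell C|_j}{T_j},\qquad\xi_j=\max_{z\in M_1}|(zC+\ell M)/\ell M|_j .$$
By Lemma 2, $\theta_j$ and $\xi_j/T_{j-1}$ are nonincreasing. Lemma 3(i) applies to $(L+\ell M)/\ell M$ with $p=b-1$ and $q=c$. It gives $1=\sigma_1^*\ge\dots\ge\sigma^*_k$ and
$$j\,l_j-(b+j-2)\,l_{j-1}\le c\,\xi_j.\tag{10}$$
The remaining information comes from moving $\ell$ into $M_1$.

**LEMMA 6.** *There are numbers $e_1=0,e_2,\dots,e_k$ such that*

(i) *$0\le e_j\le m_j$ and $e_j-e_{j-1}\le a^*_j$ for $2\le j\le k$;*

(ii) *$m_j-e_jN'_j/N_j\ge w_j\min\{\sigma^*_{j+1},\ \xi_{j+1}/T_j\}$ for $2\le j<k$;*

(iii) *$\beta_j+m_j+e_{j-1}\ge\theta_{j+1}(T_j+N_{j-1})$ for $2\le j<k$.*

*Proof.* A generic $z\in M_1$ attains all the maxima $\xi_j$. For all but finitely many $\varepsilon$, the form $z+\varepsilon\ell$ has the same ranks on $M$ and $C$ as $\ell$. Let $\varepsilon\to0$ along a sequence for which $(z+\varepsilon\ell)M$ and $(z+\varepsilon\ell)C$ converge in the Grassmannians of each degree. Their limits $U$ and $U'$ are ideals with the Hilbert functions of $\ell M$ and $\ell C$, and
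$$zM\subset U\subset zM+\ell M,\qquad U\subset U',\qquad z\in U'.$$
Put
$$A_j=|(zC+U)/U|_{j+1},\qquad V_j=|(L+U)/(zC+U)|_j,\qquad e_j=|M/(L+U)|_j .$$
Then $e_1=0$, and
$$\begin{aligned}m_j&=|M/U|_j=A_{j-1}+V_j+e_j,\\ l_j&=|(L+\ell M)/U|_j\le A_{j-1}+V_j+e_{j-1},\\ \xi_j&=|(zC+\ell M)/U|_j\le A_{j-1}+V_{j-1}+e_{j-1}.\end{aligned}\tag{11}$$
The first two lines give (i).

Since $zM\subset U$, the module $(zC+U)/U$ is a shifted quotient of $C/M$. So $A_j/N_j$ is nonincreasing. Put
$$\omega_j=T_j-N_j=\sum_{i=b+1}^{b+c-1}N(i,j-1),$$
so that $w_j=N_{j-1}+\omega_j$. If $c\ge2$, then $V_j/\omega_j$ is nonincreasing, by Lemma 3(i) with $p=b$ and $q=c-1$. If $c=1$, then $V_j=\omega_j=0$, and we read their quotient as $0$.

For fixed $j$ consider the function
$$H(x)=\frac{(A_j+e_j)/N_j+xV_j/\omega_j}{1+x}\qquad(x\ge0).$$
From (11) we obtain
$$\frac{m_j-e_jN'_j/N_j}{w_j}\ge H\Bigl(\frac{\omega_j}{N_{j-1}}\Bigr),\qquad\sigma^*_{j+1}\le H\Bigl(\frac{\omega_{j+1}}{N_j}\Bigr),\qquad\frac{\xi_{j+1}}{T_j}\le H\Bigl(\frac{\omega_j}{N_j}\Bigr).$$
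Now $\omega_j/N_j\le\omega_j/N_{j-1}\le\omega_{j+1}/N_j$, the second inequality because $N(i,j)/N(i,j-1)$ increases with $i$. As $H$ is monotone, its value at the middle argument is at least the smaller of its other two values. This proves (ii).

For (iii), let $D=C/U'$, $D^0=C/(L+U')$ and $G=C/(L+U)$. Take a new generic linear form $\ell'$, and let $K$ be the kernel of $\ell':C_{j-1}\to C_j$. Then
$$\dim K=|D|_j-(m_j+\beta_j-\beta_{j-1}).$$
Since $K\cap M=0$, the space $K$ embeds in $G_{j-1}$, which has dimension $\beta_{j-1}+e_{j-1}$. Multiplication by $\ell'$ maps $G_{j-1}/K$ onto $(\ell'D^0)_j$. By Lemma 2,
$$\beta_j+m_j+e_{j-1}-|D|_j\ \ge\ |D^0|_j\,N_{j-1}/N_j .$$
Because $z\in U'$, Lemma 3(ii) applies to $D$ with $p=b$, $q=c-1$ and $D/ZD=D^0$. It yields (iii). ∎

We now choose $\sigma$. Consider the sequences $\sigma_2\ge\dots\ge\sigma_k\ge0$ with $\sigma_j\le\sigma_j^*$ for which $a_j=m_j-\sigma_jw_j$ is admissible. They form a compact set, nonempty by Lemma 5. Take one with least sum, and put $\sigma_{k+1}=0$. From here on $\mu$, $\nu$, drops and tightness refer to this choice. Note that $a_j\ge a_j^*$. Moreover,
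$$\text{for }2\le j\le k,\text{ either }j\text{ is tight or }\sigma_j=\sigma_{j+1}.\tag{12}$$
For otherwise we could lower $\sigma_j$ slightly. That raises $\mu_j$ slightly, and by (6) each later $\mu_i$ rises by no more than $\mu_{i-1}$ does. Admissibility would be preserved.

We next prove, by induction on $j$, that
$$N_j\mu_j\ge e_j\qquad(1\le j\le k).\tag{13}$$
If $j$ is not a drop, this follows from (6) and Lemma 6(i). If $j$ is a drop with $\sigma_j=0$, then $N_j\mu_j\ge m_j\ge e_j$. So let $j$ be a drop with $\sigma=\sigma_j>0$. By (12) there is a tight $q>j$ with $\sigma_j=\dots=\sigma_q$. For $j\le i\le q$ put
$$\delta_i=(a_i-a^*_i)/N'_i=(l_i-\sigma w_i)/N'_i .$$

Suppose that $\delta_j>\dots>\delta_q$. Then $\mu_i-\mu_i^*\ge\delta_i$ throughout this range. At a drop, and in particular at $j$, this is immediate from (6). At any other index, (6) and induction give
$$\mu_i-\mu^*_i\ge(N_{i-1}\delta_{i-1}+N'_i\delta_i)/N_i\ge\delta_i .$$
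But at $q$ the inequality (8) holds for $a^*$ and is an equality for $a$. Subtracting gives $\delta_q\ge\mu_{q-1}-\mu^*_{q-1}\ge\delta_{q-1}$, a contradiction.

Hence $\delta_i\ge\delta_{i-1}$ for some $i$ with $j<i\le q$. Since $iN'_i=(b+i-2)N'_{i-1}$, this and (10) give
$$c\,\xi_i\ge i\,l_i-(b+i-2)l_{i-1}\ge\sigma\bigl(iw_i-(b+i-2)w_{i-1}\bigr)=\sigma c\,T_{i-1}.$$
Thus $\sigma\le\xi_i/T_{i-1}\le\xi_{j+1}/T_j$. Also $\sigma=\sigma_{j+1}\le\sigma^*_{j+1}$. Lemma 6(ii) now gives $N'_j\mu_j=m_j-\sigma w_j\ge e_jN'_j/N_j$, which proves (13).

It remains to show that $\sigma_j\le\nu_j$ for all $j$. By (12) and the monotonicity of $\nu$, it suffices to treat the tight indices, and we take them in increasing order. Let $j+1$ be tight and put $\nu=\nu_j=\nu_{j+1}$. If $j=1$, then $\sigma_2\le1=\nu$. If $j$ is tight, then $\sigma_{j+1}\le\sigma_j\le\nu$.

In the remaining case $\sigma_j=\sigma_{j+1}=\sigma$, say. Equality in (8) says that $|C|_{j+1}-|C|_j=\sigma w_{j+1}+\nu N'_{j+1}$. Therefore
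$$\theta_{j+1}\ge\nu+(\sigma-\nu)\,\frac{w_{j+1}}{T_{j+1}}.\tag{14}$$
If $j$ is a drop, Lemma 2 for $C/M$ gives $\theta_jT_j\le m_j+\pi_jN'_j=\sigma w_j+\nu N'_j$, and so
$$\theta_{j+1}\le\nu+(\sigma-\nu)\,\frac{w_j}{T_j}.\tag{15}$$
If $j$ is not a drop, then (6), (13) and Lemma 6(iii) give
$$\sigma w_j+\nu N_j=\beta_j+m_j+N_{j-1}\mu_{j-1}\ge\theta_{j+1}(T_j+N_{j-1}).$$
Since $w_j+N_j=T_j+N_{j-1}$, this says
$$\theta_{j+1}\le\nu+(\sigma-\nu)\,\frac{w_j}{T_j+N_{j-1}}.\tag{16}$$

The ratio $w_j/T_j=1-N'_j/T_j$ is positive and nondecreasing in $j$. It is strictly increasing when $b\ge2$, as is the case whenever there is a drop. So the coefficient of $\sigma-\nu$ in whichever of (15) and (16) applies is strictly smaller than that in (14). Hence $\sigma\le\nu$. Lemma 4 now applies, and Theorem 1 is proved. ∎

## 4. Minima, balls, and Kirkman pairs

*Proof of Theorem 2.* Summing the $h$-vectors gives
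$$v(F)=\sum_{j=0}^k(d-2j)\beta_j,\qquad v(P\sim F)=\sum_{j=0}^k\beta_j+\sum_{j=1}^k(d+1-2j)m_j .$$
By Theorem 1 the ratio attains its minimum at one of the vectors (1). For given $r$ the best choice is $s=1$, $t=r$, which makes $m_j=0$ for $j\ge2$. The stated formula follows from $\sum_{j\le r}N_j=\binom{b+r}{r}$ and $\sum_{j\le r}jN_j=b\binom{b+r}{r-1}$. ∎

This application needs only part of Theorem 1. Its lower bound already follows from $m_j\ge0$, known from [4], and the monotonicity of $\pi_j$.

The terms $r=1$ and $r=k'$ occur in Klee's upper estimate [11, Theorem 2], which is therefore exact for $d\le6$. It is not exact in general: for the class $(7,10,8)$ it equals $5/8$, while the minimum is $3/5$. To attain that value, take the product of a triangle and a 5-simplex, let $F$ be a facet with 15 vertices, and truncate a vertex outside $F$.

*Proof of Corollary 1.* Given such a ball $\Delta$, put $\Sigma=\partial\Delta$ and $\Gamma=\Delta\cup(x_0*\Sigma)$, and define $(\beta,m)$ from these two spheres. Sections 2 and 3 use convexity only through the Lefschetz theorem. That theorem holds, in the form stated in section 2, for all simplicial spheres, by the work of Adiprasito [1] and of Papadakis and Petrotou [16]; see [8, Theorem 2.4]. The result follows because $f(\Delta)$ is an affine function of $(\beta,m)$. ∎

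*Proof of Corollary 2.* Here $c=0$ and $a^*=m$. Unwinding (6), with $m_1=0$, gives
$$(b-1)N_{j-1}\mu_{j-1}=\min_{1\le i<j}\bigl\{i\,m_i+(b-1)(m_i+\dots+m_{j-1})\bigr\}.$$
Since $jN'_j=(b-1)N_{j-1}$, the second line of inequalities in the corollary is exactly (8). Every Kirkman pair satisfies the whole system, by Lemmas 1, 2 and 5. Conversely, the proof of Lemma 4 with $\sigma=0$ applies to any real solution and expresses it as a convex combination of the vectors (1). ∎
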